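\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dthree}{\mathbf{D}_3}
\newcommand{\Qthree}{\mathbf{Q}_3}
\newcommand{\past}{\overleftarrow{X}}

\begin{document}

\title{Weak Quantum Minimality for the 3-State MBW Process\\
from a Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Loomis and Crutchfield showed that a three-symbol Markov chain, the 3-state MBW
Process, has no pure-state quantum model that minimizes every measure of
memory. We replace their parametrization of two-dimensional models by one trace
identity. The identity also gives uniqueness of the two-dimensional model, and
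it applies to all stationary finite-dimensional quantum generators of the
process, including mixed-state and nonunifilar ones. We include short proofs of
their two companion theorems: the $\epsilon$-machine is strongly minimal among
finite predictive models, and a pure-state quantum model majorizes its
classical equivalent.
\end{abstract}

\maketitle

\section{Introduction}

A device that generates a correlated sequence must carry information from one
symbol to the next. This memory can be priced by its dimension, by its Shannon
entropy, or by another R\'enyi entropy, and one would like a single model to be
cheapest at every price. Computational mechanics supplies the classical
candidate, the $\epsilon$-machine \cite{CY,SC}. Quantum models, such as the
$q$-machine, lower the cost by storing nonorthogonal states \cite{Gu,MAC}.

Loomis and Crutchfield \cite{LC} used majorization to compare the two settings.
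They proved that the $\epsilon$-machine is cheapest at every price among finite
predictive models, and that encoding such a model in pure quantum states never
raises its cost. Their main result is that a cheapest quantum model need not
exist. The example is a three-state variant of a chain due to Monras, Beige,
and Wiesner (MBW) \cite{MBW}. It has only one two-dimensional model, and that
model has more entropy than the three-dimensional $q$-machine.

The work lies in controlling all two-dimensional models. The proof in
Ref.~\cite{LC} starts from three memory vectors and rank-one Kraus operators.
It introduces nine phases, fixes a gauge, and solves a determinant equation to
reach a one-parameter family. It then computes dual vectors and tests
completeness along the family. Liu et al.\ \cite{Liu} found the same conflict
between dimension and entropy in other three-state chains, by solving
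linear-dependence conditions on phase-enhanced models and evaluating the
resulting entropies.

A more direct tool is known from quantum communication. If a $d$-dimensional
system carries a message, then the probabilities of correct decoding, summed
over all messages, total at most $d$. This appears in Nayak's work
\cite{Nayak}, and the trace proof we use is the one given by Lee, Wei, and de
Wolf \cite[Thm.~24]{LWW}. Puliyil, Lepp\"aj\"arvi, and Ziman \cite{PLZ} use the
equality case, in which the measurement operators have rank one and are aligned
with the states, for self-testing.

Here, we observe that a qubit generating the MBW Process must attain this
bound, with one output as the message and the next as its decoding.
Stationarity then turns the completeness relation into $I=2\rho$, where $\rho$
is the memory state. No classification is needed to reach this point, and
uniqueness follows from it in a few lines. We know of no earlier proof along
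these lines. The bound and its equality case are derived where they are used,
and no result of Ref.~\cite{LC} is assumed.

The main result is Theorem~\ref{thm:main}. It does not depend on the companion
Theorems~\ref{thm:classical} and~\ref{thm:advantage}, which we prove first by
adapting known arguments.

\section{Majorization and minimality}

For a finite probability vector $\mathbf p$, padded with zeros as needed, let
$\beta_{\mathbf p}(k)$ be the sum of its $k$ largest entries.

\begin{definition}[Majorization and strong minimum]
We say that $\mathbf p$ \emph{majorizes} $\mathbf q$, written
$\mathbf p\succsim\mathbf q$, if
$\beta_{\mathbf p}(k)\ge\beta_{\mathbf q}(k)$ for all $k\ge1$. A \emph{strong
minimum} of a set of distributions is a member that majorizes every member.
\end{definition}

Taking $k=1$, and then $k=|\operatorname{supp}\mathbf q|$, shows that
\begin{equation}
\mathbf p\succsim\mathbf q
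\quad\Longrightarrow\quad
\max_i p_i\ge\max_i q_i
\quad\text{and}\quad
|\operatorname{supp}\mathbf p|\le|\operatorname{supp}\mathbf q|~.
\label{eq:ends}
\end{equation}
The main theorem uses nothing else about majorization.

The word ``minimum'' refers to the R\'enyi entropies
$H_\alpha(\mathbf p)=(1-\alpha)^{-1}\log_2\sum_i p_i^\alpha$, defined by limits
at $\alpha=0,1,\infty$. If $\mathbf p\succsim\mathbf q$, then
$H_\alpha(\mathbf p)\le H_\alpha(\mathbf q)$ for all $\alpha\in[0,\infty]$
\cite{MOA}. When there is no strong minimum, the minimizers of individual
entropies are called \emph{weak} minima.

\section{Strong classical minimality}

All alphabets are finite and all processes are stationary.

\begin{definition}[Finite predictive model]
A \emph{finite predictive model} has a finite set of states, output
probabilities $\Prob(x|r)$, and an update function $f$. In state $R_t$ it draws
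$X_{t+1}$ from $\Prob(\cdot|R_t)$ and moves to $R_{t+1}=f(R_t,X_{t+1})$. The
state chain must be irreducible. It runs over $t\in\mathbb Z$ in its stationary
distribution $\boldsymbol\pi$, and the process generated is the law of $(X_t)$.
\end{definition}

Let $\mu_r$ be the law of the future $X_1X_2\dots$ given $R_0=r$. The model is
an \emph{$\epsilon$-machine} if the laws $\mu_r$ are pairwise distinct.

Reference~\cite{LC} derives the next theorem from a state-merging lemma and the
uniqueness theorem for $\epsilon$-machines \cite{TC}. Both can be bypassed with
an observation of L\"ohr \cite{Lohr}: given the past output, the hidden state
tells us nothing more about the future. We include its proof.

\begin{theorem}[Strong minimality of the $\epsilon$-machine]
\label{thm:classical}
Suppose an $\epsilon$-machine and a finite predictive model generate the same
process, with stationary distributions $\boldsymbol\pi_\epsilon$ and
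$\boldsymbol\pi$, respectively. Then
$\boldsymbol\pi_\epsilon\succsim\boldsymbol\pi$.
\end{theorem}

\begin{proof}
In either model, put $\past=(X_t)_{t\le0}$ and $W=X_1\dots X_L$. By
stationarity, and because $R_L$ is a function of $(R_0,W)$,
\[
H(R_0\mid\past)=H(R_L\mid\past,W)\le H(R_0\mid\past,W)~.
\]
These Shannon entropies are finite, so the conditional mutual information of
$R_0$ and $W$ given $\past$ is zero. Hence, almost surely, for every $L$ and
every word $w$ of length $L$,
\[
\Pr(W=w\mid\past)=\Pr(W=w\mid\past,R_0)=\mu_{R_0}(w)~.
\]
The left side is determined by the process, so the random measure $\mu_{R_0}$
has the same distribution in both models. In the $\epsilon$-machine, the masses
of this distribution are the entries of $\boldsymbol\pi_\epsilon$. In the other
model, they are the sums of $\pi_r$ over classes of states with equal $\mu_r$.
Any $k$ states lie in at most $k$ classes, which gives
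$\beta_{\boldsymbol\pi}(k)\le\beta_{\boldsymbol\pi_\epsilon}(k)$.
\end{proof}

\section{Strong advantage of quantum models}

We work with the stationary hidden quantum Markov models of Ref.~\cite{MBW}.

\begin{definition}[Quantum generator]
A \emph{quantum generator} consists of maps
$\Phi_x(\tau)=\sum_jK_{xj}\tau K_{xj}^\dagger$, one for each symbol $x$, and a
density matrix $\rho$ on a finite-dimensional Hilbert space, satisfying:
\begin{enumerate}
\item \emph{Completeness}: $\sum_{x,j}K_{xj}^\dagger K_{xj}=I$.
\item \emph{Stationarity}: $\sum_x\Phi_x(\rho)=\rho$.
\end{enumerate}
It generates the process
$\Prob(x_1\dots x_L)=\Tr[\Phi_{x_L}\circ\dots\circ\Phi_{x_1}(\rho)]$.
\end{definition}

Since $K_{xj}\rho K_{xj}^\dagger\le\rho$, each $K_{xj}$ maps the support of
$\rho$ into itself. We always restrict to this support, so the generator's
\emph{dimension} is $d=\operatorname{rank}\rho$. Generators are compared
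through the spectrum $\boldsymbol\lambda$ of $\rho$. Their memory costs are
$S_\alpha=H_\alpha(\boldsymbol\lambda)$, including the topological memory
$S_0=\log_2d$ and the von Neumann entropy $S_1$. A member of a class of
generators is \emph{strongly minimal} if its spectrum majorizes the spectrum of
every member.

\begin{definition}[Pure-state model]
A generator is a \emph{pure-state model} if it has one Kraus operator $K_x$ per
symbol, and there is a finite predictive model, its \emph{classical
equivalent}, with a unit vector $\ket{\eta_r}$ for each state, such that
\[
K_x\ket{\eta_r}\in\mathbb C\ket{\eta_{f(r,x)}}~,\qquad
\|K_x\ket{\eta_r}\|^2=\Prob(x|r)~,\qquad
\rho=\sum_r\pi_r\ket{\eta_r}\bra{\eta_r}~.
\]
\end{definition}

These are the models of Ref.~\cite{LC}, where the stationary state is also
assumed unique. Our examples have that property, but our proofs do not need it.
The next theorem is an instance of a standard fact about ensembles of pure
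states; see Ref.~\cite{Nielsen}. We give the usual projector argument, which
goes back to Ky Fan's maximum principle.

\begin{theorem}[Strong quantum advantage]
\label{thm:advantage}
Every pure-state model satisfies $\boldsymbol\lambda\succsim\boldsymbol\pi$,
where $\boldsymbol\pi$ is the stationary distribution of its classical
equivalent.
\end{theorem}

\begin{proof}
Let $\Pi$ project onto the span of the $k$ most probable vectors
$\ket{\eta_r}$, and let $\{\ket i\}$ be an eigenbasis of $\rho$. Then
\[
\beta_{\boldsymbol\pi}(k)\le\sum_r\pi_r\bra{\eta_r}\Pi\ket{\eta_r}
=\sum_i\lambda_i\bra i\Pi\ket i\le\beta_{\boldsymbol\lambda}(k)~.
\]
The last step holds because the weights $\bra i\Pi\ket i$ lie in $[0,1]$ and
sum to at most $k$.
\end{proof}

\section{Weak minimality of the qubit model}

The \emph{3-state MBW Process} is the Markov chain on $\{A,B,C\}$ with
\[
\Prob(x)=\tfrac13~,\qquad \Prob(x|x)=\tfrac23~,\qquad
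\Prob(y|x)=\tfrac16\quad(y\ne x)~.
\]

We first verify the two models given in Ref.~\cite{LC}. Suppose that unit
vectors $\ket{\eta_x}$ and vectors $\ket{e_x}$ satisfy
\begin{equation}
\sum_x\ket{e_x}\bra{e_x}=I
\qquad\text{and}\qquad
|\langle e_y|\eta_x\rangle|^2=\Prob(y|x)~.
\label{eq:recipe}
\end{equation}
The operators $K_y=\ket{\eta_y}\bra{e_y}$ are then complete. From
$\ket{\eta_x}$ they emit $y$ with probability $\Prob(y|x)$ and prepare
$\ket{\eta_y}$. So they form a pure-state model of the chain, with unique
stationary state $\rho=\frac13\sum_x\ket{\eta_x}\bra{\eta_x}$.

The qubit model $\Dthree$ has
\[
\ket{\eta_A}=\ket0~,\qquad
\ket{\eta_{B}},\ket{\eta_{C}}=\tfrac12\ket0\pm\tfrac{\sqrt3}2\ket1~,\qquad
\ket{e_x}=\sqrt{\tfrac23}\,\ket{\eta_x}~.
\]
Distinct states have overlap $\pm\frac12$, and their three projectors sum to
$\frac32I$. Thus Eq.~\eqref{eq:recipe} holds and the spectrum is
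$(\frac12,\frac12)$.

The $q$-machine $\Qthree$ takes the $\ket{e_x}$ to be the standard basis of
$\mathbb C^3$ and the $\ket{\eta_x}$ to be the columns of $(I+J)/\sqrt6$, where
$J$ is the all-ones matrix. Again Eq.~\eqref{eq:recipe} holds. Since $J$ has
eigenvalues $3,0,0$, the state $\rho=(I+J)^2/18$ has spectrum
$(\frac89,\frac1{18},\frac1{18})$. Its entropy is
$S_1=\log_29-\frac{23}9\approx0.61$.

\begin{theorem}[Weak minimality of $\Dthree$]
\label{thm:main}
For quantum generators of the 3-state MBW Process:
\begin{enumerate}
\item[(a)] Every generator has $d\ge2$, so $\Dthree$ minimizes $S_0$. If $d=2$,
then $\rho=I/2$.
\item[(b)] No generator is strongly minimal, and none minimizes both $S_0$ and
$S_1$. The same holds within any subclass containing $\Dthree$ and $\Qthree$,
such as the pure-state models.
\item[(c)] If $d=2$, the maps $\Phi_x$ are those of $\Dthree$, up to a unitary
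change of basis.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $E_x=\sum_jK_{xj}^\dagger K_{xj}$, and let $\rho_x=3\Phi_x(\rho)$ be
the density matrix of the memory after output $x$. Completeness, stationarity,
and the probabilities of two-symbol words give
\[
\sum_xE_x=I~,\qquad \sum_x\rho_x=3\rho~,\qquad \Tr(\rho_xE_y)=\Prob(y|x)~.
\]
Since $\sum_x\Prob(x|x)=2$, it follows that
\begin{equation}
\boxed{\;\sum_x\Tr\big[(I-\rho_x)E_x\big]=d-2~.\;}
\label{eq:trace}
\end{equation}
Each summand is the squared Hilbert--Schmidt norm of
$(I-\rho_x)^{1/2}E_x^{1/2}$. Hence $d\ge2$.

If $d=2$, every summand vanishes, so $\rho_xE_x=E_x\ne0$. A density matrix with
eigenvalue $1$ is a rank-one projector. Thus $\rho_x$ projects onto a line, and
the Hermitian operator $E_x$, whose range is that line, is a multiple of
$\rho_x$. The multiple is $\Tr(\rho_xE_x)=\frac23$. Summing
$E_x=\frac23\rho_x$ over $x$ gives $I=2\rho$.

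(b) A generator that majorizes $\Dthree$ has $d\le2$ by Eq.~\eqref{eq:ends}, as
does one that minimizes $S_0$. By (a), its spectrum is $(\frac12,\frac12)$. It
does not majorize $\Qthree$, since $\frac12<\frac89$, and its entropy $S_1=1$
exceeds that of $\Qthree$.

(c) Write $\rho_x=\ket{\psi_x}\bra{\psi_x}$. From the proof of (a),
\[
\sum_jK_{xj}^\dagger K_{xj}=\tfrac23\rho_x
\qquad\text{and}\qquad
\sum_jK_{xj}K_{xj}^\dagger=\Phi_x(2\rho)=\tfrac23\rho_x~.
\]
So $K_{xj}$ and $K_{xj}^\dagger$ both vanish on the orthogonal complement of
$\ket{\psi_x}$. Each $K_{xj}$ is therefore a multiple of $\rho_x$, and
$\Phi_x(\tau)=\frac23\rho_x\tau\rho_x$. Next, $\Tr(\rho_AE_B)=\frac16$ gives
$|\langle\psi_A|\psi_B\rangle|=\frac12$. After a choice of phase, some unitary
takes $\ket{\psi_A},\ket{\psi_B}$ to the vectors $\ket{\eta_A},\ket{\eta_B}$ of
$\Dthree$. It matches the third state too, because
$\rho_C=\frac32I-\rho_A-\rho_B$ in both models.
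\end{proof}

Part (c) also identifies the memory vectors of a two-dimensional pure-state
model. By irreducibility, each lies in the range of some $K_x$, and so equals
some $\ket{\psi_x}$ up to a phase. The model is therefore $\Dthree$ up to
basis, phases, and repeated labels. In particular, the three vectors and
rank-one Kraus operators from which Ref.~\cite{LC} starts are consequences of
Eq.~\eqref{eq:trace}.

\section{Concluding remarks}

Each of the three results of Loomis and Crutchfield rests on one elementary
fact:
\begin{enumerate}
\item The $\epsilon$-machine is strongly minimal among finite predictive models
because a deterministic update cannot add uncertainty about the hidden state.
\item A pure-state model majorizes its classical equivalent because $k$ vectors
span at most $k$ dimensions.
\item The 3-state MBW Process has no strongly minimal quantum generator because
its repeat probabilities sum to $2$. This forces a qubit memory to be maximally
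mixed, while the $q$-machine has an eigenvalue $\frac89$.
\end{enumerate}

The third argument constrains a generator only through words of length at most
two. This is why it needs no assumption of purity, unifilarity, or a given
number of hidden states.

One may also ask which memory measures $\Dthree$ does minimize. The Appendix,
which is not needed for the proofs above, shows that it minimizes $S_\alpha$
exactly when $\alpha\le\frac12$. We do not determine the minimum for
$\alpha>\frac12$, and we have not considered approximate generation.

\appendix

\section{R\'enyi range of $\Dthree$}

The estimate behind Eq.~\eqref{eq:trace} is $\Tr(FG)\le\Tr F\,\Tr G$ for
positive semidefinite $F$ and $G$, which follows from $G\le(\Tr G)I$. Weighting
it by powers of $\rho$ gives information in every finite dimension.

\begin{proposition}[Threshold at order one half]
Let $\alpha\in[0,\infty]$. Among quantum generators of the 3-state MBW Process,
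$\Dthree$ minimizes $S_\alpha$ if and only if $\alpha\le\frac12$. The same
holds among pure-state models.
\end{proposition}

\begin{proof}
Take any generator of the process, and recall that $\rho$ is invertible after
restriction to its support. With $E_x$ as before, put
\[
F_x=\rho^{1/4}E_x\rho^{1/4}
\qquad\text{and}\qquad
G_x=\rho^{-1/4}\Phi_x(\rho)\rho^{-1/4}~.
\]
Both families are positive semidefinite and sum to $\rho^{1/2}$, and
$\Tr(F_xG_x)=\Prob(xx)=\frac29$. Therefore
\[
\sqrt2=\sum_x\sqrt{\Tr(F_xG_x)}
\le\sum_x\sqrt{\Tr F_x\,\Tr G_x}
\le\sum_x\frac{\Tr F_x+\Tr G_x}2=\Tr\rho^{1/2}~,
\]
which says that $S_{1/2}\ge1$.

We now use the standard fact that $H_\alpha(\mathbf p)$ is nonincreasing in
$\alpha$, and strictly decreasing unless $\mathbf p$ is uniform on its support.
For $\alpha\le\frac12$ it gives $S_\alpha\ge1=S_\alpha(\Dthree)$. For $\Qthree$
we have $\Tr\rho^{1/2}=(4+1+1)/\sqrt{18}=\sqrt2$, so $S_{1/2}(\Qthree)=1$.
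Hence $S_\alpha(\Qthree)<1=S_\alpha(\Dthree)$ for every $\alpha>\frac12$.
\end{proof}

\end{document}
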